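# Efficient and unbiased estimation of signal variance in fMRI experiments with stationary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explainable variance of an fMRI voxel is computed from an estimate of the signal variance, which must be separated from noise of unknown autocorrelation. The shuffle estimator of Benjamini and Yu does this without bias, and it is consistent when the dependence decays. Its variance, and the best way to use the symmetries of the noise, were left open.

We determine the optimal asymptotic variance for randomized designs and stationary Gaussian noise with a white component. It is the classical analysis-of-variance formula, with the noise variance replaced by a smaller effective variance that solves a scalar equation. We construct an estimator that attains it with no smoothness or decay assumption, so long memory and periodic artifacts are allowed. With two or more independent sessions, this estimator is also exactly unbiased for every stationary noise, Gaussian or not. Within one session, exact unbiasedness in this sense is incompatible with adaptation to the noise. We also find the limiting variance of the shuffle estimator based on time reversal. It exceeds the optimum for every noise with a spectral density bounded away from zero, and the ratio can be arbitrarily large.

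*Key words:* Analysis of variance, explainable variance, fMRI, free probability, random effects, semiparametric efficiency, shuffle estimator.

## 1. Introduction

An encoding model predicts the response of a small brain region, a voxel, from the stimulus shown to the subject. Much of an fMRI recording is unrelated to the stimulus, so a poor prediction may indicate either a poor model or a noisy voxel. To tell these apart, the experimenter shows each of $m$ images $n$ times and estimates the variance $\theta$ of the image effects. The ratio of $\theta$ to the variance of the averaged responses is the explainable variance.

The numerator is the difficult part, because the noise is correlated in time. Benjamini and Yu (2013) compare the between-image mean square of the data with that of a permuted copy. Their main result is that the rescaled difference, the *shuffle estimator*, is unbiased when the permutation conserves the noise and mixes the images. For stationary noise, the model of their data analysis, they reverse time. They prove consistency under a decay condition on the eigenvalues of the noise correlation. They ask for the variance of the estimator and for optimal ways to combine permutations.

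### How well can the signal variance be estimated?

We study these questions for stationary noise, and optimize over all estimators. For Gaussian data with independent noise of variance $\kappa$, $m$ times the variance of the classical estimator tends to

$$
v(\theta,\kappa)=2\Big(\theta+\frac{\kappa}{n}\Big)^2+\frac{2\kappa^2}{n^2(n-1)}. \tag{1.1}
$$

For correlated noise of variance $\sigma^2$ and a randomized design, we obtain three limiting variances:

- The shuffle estimator has $v(\theta,\sigma^2)+2(\theta+\sigma^2)^2/\{n(n-1)\}$.
- A *lag-centered* estimator, which is exactly unbiased and needs no tuning, has $v(\theta,\sigma^2)$.
- A *filtered* estimator has $v(\theta,\kappa)$, where $\kappa\le\sigma^2$ solves equation (2.2). No estimator does better in the local minimax sense, even if the noise spectrum is known up to an additive constant.

Later work on noise ceilings includes Schoppe et al. (2016), Lage-Castellanos et al. (2019) and Maier et al. (2026). The last of these analyzes the common estimators under independent repeats and summable autocovariances. We know of no earlier efficiency bound for the present problem.

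Several of our tools are classical. The lag-centered estimator is a minimum norm quadratic unbiased estimator in the sense of Rao (1971). Adjusting a measurement by its neighbors goes back to Papadakis [see Bartlett (1978)], and adapting a regression to an unknown spectrum goes back to Hannan (1963). Equation (2.2) is a subordination equation of free probability [Voiculescu (1993), Biane (1998)]. Our series (3.1) comes from the resolvent factorization of Haagerup (1997); see also Lehner (2001). Fan and Johnstone (2019) apply free probability to a different question about variance components, the spectra of matrix estimators.

Section 2 gives the model. Section 3 defines the estimators and states the main results. Section 4 compares them with the shuffle estimator, and Section 5 discusses their limits. All proofs are in the supplementary material at the end.

## 2. Preliminaries

### 2.1. Models for the measurements

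Let $m,n\ge2$ and $T=mn$. The design matrix $X\in\{0,1\}^{T\times m}$ records the image shown in each time slot, and every image is shown $n$ times. One run, or session, yields

$$
Y=XA+\varepsilon .
$$

Unbiasedness will require only the stationary model of Benjamini and Yu.

**Model S.** The effects $A_j$ are i.i.d. with mean $0$ and variance $\theta\ge0$. The noise $\varepsilon$ is independent of $A$, with mean $0$ and a Toeplitz covariance matrix $\Gamma$.

Limit theorems are for fixed $n$ and $m\to\infty$, in the following submodel.

**Model G.** The design is uniformly random and independent of $(A,\varepsilon)$. The effects are $A_j=\sqrt\theta A_j^0$, where $A_j^0$ has a fixed law with mean $0$, variance $1$ and finite excess kurtosis $\chi$. The noise is a centered stationary Gaussian sequence with spectral measure $F$.

Integrals over frequency use normalized Lebesgue measure $d\lambda$. We write $\sigma^2$ for the total mass of $F$ and $f$ for the density of its absolutely continuous part. The noise has a *white component* if $f\ge c_0$ for some $c_0>0$. The density may be unbounded, and the singular part of $F$ is arbitrary.

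### 2.2. Quadratic contrasts that cancel the noise

Let $K=XX'-I$, so that $K_{st}=1$ when distinct slots $s,t$ show the same image. If $P$ reverses time, the shuffle estimator can be written as

$$
\hat\theta_{\rm sh}=\frac{Y'(K-PKP)Y}{\operatorname{tr}\{(K-PKP)XX'\}}. \tag{2.1}
$$

For $0\le p<T/2$, let $J_p=\{p+1,\dots,T-p\}$. Given a matrix $M$, form $\mathcal D_p(M)$ as follows: set the entries outside $J_p\times J_p$ to zero, and subtract from each diagonal of the remaining block its average. The map $\mathcal D_p$ is an orthogonal projection for the Frobenius inner product $\langle\cdot,\cdot\rangle$. It annihilates every matrix whose $J_p\times J_p$ block is Toeplitz.

A design is *periodic* if it repeats one ordering of the $m$ images $n$ times.

### 2.3. The effective noise variance

**Definition 1.** Let $\theta\ge0$, and let $f$ be integrable and bounded away from zero. The *effective noise variance* is the number $\kappa>0$ for which

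$$
\int r\,d\lambda=1,\qquad\text{where}\quad
r=\frac{\kappa(1+\rho)}{f+\kappa\rho},\qquad
\rho=\frac{\theta}{\kappa+(n-1)\theta}. \tag{2.2}
$$

The equation has a simple reading. The product $\kappa\rho$ is the variance left in an image effect after seeing $n-1$ repeats with noise variance $\kappa$. In turn, $\kappa$ is the error variance in predicting one noise value from all the others, when these are seen with independent errors of variance $\kappa\rho$.

**Lemma 1.**

(a) *Equation (2.2) has a unique solution, and $(\int 1/f)^{-1}\le\kappa\le\int f$. In particular, $\kappa<\sigma^2$ unless the noise is white.*

(b) *The number $q=(n-1)\rho^2\int(r-1)^2$ is less than $1$.*

(c) *Suppose $\theta_k\to\theta$ and $f_k\to f$ in measure, with a common positive lower bound. Then $\kappa_k\to\kappa$, and $r_k\to r$ boundedly in measure.*

## 3. Estimators for the signal variance

### 3.1. The lag-centered estimator

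The shuffle estimator subtracts one rearranged copy of $K$. Our first estimator subtracts the average of $K$ at each lag.

**Definition 2.** The *lag-centered estimator* is

$$
\hat\theta_0=Y'\mathcal D_0(K)Y\big/\|\mathcal D_0(K)\|_F^2 .
$$

For a periodic design the denominator vanishes, and we set $\hat\theta_0=0$.

### 3.2. The filtered estimator

Choose integers $1\le\ell<T/2$ with $\ell\to\infty$ and $\ell^2=o(\log T)$. Let $\mathcal F_\ell$ be the Fejér kernel of degree $\ell$. The weights are computed from a *pilot* run $Y^\circ$ of the same size, which may be $Y$ itself or another session.

1. From the pilot, compute $\hat\theta_0$ and the autocovariances $T^{-1}\sum_{t\le T-d}Y^\circ_tY^\circ_{t+d}$ for $0\le d\le\ell$. Round them down to a grid of mesh $T^{-1/4}$ with an independent, uniformly random origin. Let $\tilde\theta$ be the positive part of the first rounded value, and let $\tilde\gamma(d)$ be the others.
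2. Put
$$
\tilde f(\lambda)=\max\Big\{\frac1\ell,\ \sum_{|d|\le\ell}\Big(1-\frac{|d|}{\ell+1}\Big)\tilde\gamma(|d|)e^{id\lambda}-\tilde\theta\Big\}.
$$
3. Solve (2.2) for $(\tilde\theta,\tilde f)$ to get $\tilde\kappa,\tilde\rho,\tilde r$. Let $R$ be the $T\times T$ circulant matrix with symbol $\hat r=\mathcal F_\ell*\tilde r$, and put $U=R-I$.

The rounding is a version of Le Cam's discretization device.

**Definition 3.** Let

$$
M=\sum_{k=1}^{\ell}k(-\tilde\rho)^{k-1}K(UK)^{k-1},\qquad W=R\,\mathcal D_\ell(M)\,R. \tag{3.1}
$$

The *filtered estimator* is $\hat\theta=Y'WY/\operatorname{tr}(WXX')$ if the denominator is at least $1$, and $\hat\theta=\hat\theta_0$ otherwise.

The filter $R$ removes from each measurement the noise that its neighbors predict. In doing so it mixes in the effects of the neighboring images. The terms with $k\ge2$ use the other repeats of those images to compensate.

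### 3.3. Main results

**Theorem 1.** *Assume Model S.*

(a) *For every fixed design that is not periodic, $\mathbb E\hat\theta_0=\theta$. If the pilot is independent of $(A,\varepsilon)$, then also $\mathbb E\hat\theta=\theta$.*

(b) *For a periodic design, no unbiased estimator of $\theta$ exists.*

(c) *Let $n$ be fixed, and let the design be uniformly random and independent of $(A,\varepsilon)$. Then $\hat\theta_0-\theta=O_P(m^{-1/2})$, uniformly over all laws with a given bound on the fourth moments of $A_j$ and $\varepsilon_t$.*

**Theorem 2.** *Assume Model G with a white component. Let the pilot be either the run itself or an independent run with the same law. Then $\tilde\kappa\to\kappa$ in probability, and*

$$
\sqrt m\,(\hat\theta-\theta)\Rightarrow \mathcal N\big(0,\ v(\theta,\kappa)+\chi\theta^2\big).
$$

*The same holds, with centering at $\theta_m$, along any sequence with $\theta_m\to\theta$, $F_m\to F$ in total variation and $f_m\ge c_0$.*

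Sessions can serve as each other's pilots, as in the sample splitting of Schick (1986).

**Corollary 1.** *Suppose there are $\nu\ge2$ independent sessions of equal size, with $\nu$ fixed. Give each session the next one, cyclically, as its pilot, and let $\bar\theta$ be the average of the filtered estimates. Under Model S, $\bar\theta$ is exactly unbiased for all nonperiodic designs. If the sessions share a law satisfying the assumptions of Theorem 2, then*

$$
\sqrt{\nu m}\,(\bar\theta-\theta)\Rightarrow\mathcal N\big(0,\ v(\theta,\kappa)+\chi\theta^2\big).
$$

For Gaussian effects $\chi=0$, and the limit cannot be improved.

**Theorem 3.** *Assume Model G with Gaussian effects and a white component. Let $\mathbb E_{a,b}$ denote expectation under $(\theta+am^{-1/2},\,F+bm^{-1/2}d\lambda)$, and let $\check\theta$ be any sequence of estimators.*

(a) *Let $\theta>0$, and let $l(x)\ge0$ be a bounded, continuous, nondecreasing function of $|x|$. Then, with $Z\sim\mathcal N(0,v(\theta,\kappa))$,*

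$$
\sup_B\ \liminf_{m\to\infty}\ \sup_{|a|,|b|\le B}\mathbb E_{a,b}\,l\big(\sqrt m(\check\theta-\theta)-a\big)\ \ge\ \mathbb E\,l(Z).
$$

(b) *Let $\theta\ge0$. If $\check\theta$ is unbiased in this two-parameter family for every nonperiodic design, then $m\operatorname{var}(\check\theta\mid X)\ge v(\theta,\kappa)-o_P(1)$.*

*For $\nu$ independent sessions, the same bounds hold with $\nu m$ in place of $m$.*

**Remarks.**

1. None of these results assumes that the dependence decays. A periodic artifact or a random session offset is an atom of $F$. An atom violates the eigenvalue condition of Benjamini and Yu, but it does not change $\kappa$ and so costs nothing asymptotically.
2. Theorem 3 varies only the white noise level. Together, Theorems 2 and 3 show that an entirely unknown spectrum costs no more than this one unknown parameter.
3. For Gaussian effects, $\hat\theta\pm z_{\alpha/2}\{v(\tilde\theta,\tilde\kappa)/m\}^{1/2}$ is an asymptotic $1-\alpha$ confidence interval.

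## 4. Comparison with the shuffle estimator

### 4.1. Limiting variances

**Proposition 1.** *Assume Model G with $F$ absolutely continuous. Then $\sqrt m(\hat\theta_0-\theta)$ and $\sqrt m(\hat\theta_{\rm sh}-\theta)$ have centered normal limits, with variances*

$$
v(\theta,\sigma^2)+\chi\theta^2
\qquad\text{and}\qquad
v(\theta,\sigma^2)+\chi\theta^2+\frac{2(\theta+\sigma^2)^2}{n(n-1)},
$$

*respectively.*

So the lag-centered estimator already improves on the shuffle estimator in a single run, with the same guarantee of unbiasedness. At $\theta=0$ it halves the variance, while the filtered estimator divides it by $2(\sigma^2/\kappa)^2$.

### 4.2. A time-series example

The time-series simulation of Benjamini and Yu uses $n=15$ and the autocovariance $0.7e^{-|d|/30}+0.3\cdot1_{\{d=0\}}$. The table evaluates the limiting variances for this noise and Gaussian effects. The entries come from the formulas and are not simulated.

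| $\theta$ | $\kappa$ | Shuffle | Lag-centered | Filtered |
|---|---|---|---|---|
| 0 | 0.372 | 0.0190 | 0.0095 | 0.0013 |
| 0.1 | 0.374 | 0.0677 | 0.0562 | 0.0313 |
| 0.5 | 0.374 | 0.664 | 0.643 | 0.551 |

### 4.3. Exact unbiasedness in a single run

With one run, Theorem 2 gives efficiency but does not give exact unbiasedness. The next result shows that this is unavoidable.

**Proposition 2.** *Let $\check\theta=\check\theta(X,Y)$ be unbiased under Model S for every nonperiodic design. Suppose it attains the bound for standard white noise and $\theta=0$ in Model G, that is, $m\operatorname{var}(\check\theta\mid X)\le v(0,1)+o_P(1)$. Then $\check\theta-\hat\theta_0=o_P(m^{-1/2})$ under Model G, for every $\theta$ and every $F$ with a bounded density.*

By Lemma 1(a) and Proposition 1, such an estimator is inefficient at every nonconstant spectral density that is bounded above and away from zero.

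## 5. Discussion

The shuffle estimator removes the bias caused by correlated noise. Under a randomized design the correlation can also be used to reduce the variance, and equation (2.2) says by exactly how much. The relative gain in the example is largest for weak signals. The experiment analyzed by Benjamini and Yu had ten sessions with disjoint sets of images, which they treated as independent. This is the session structure that Corollary 1 requires.

Our efficiency statements have four limits. They concern the signal variance, and we do not claim that the plug-in ratio for explainable variance is efficient. They assume Gaussian noise with a white component. For non-Gaussian effects we prove the limit law but no matching lower bound. Finally, the condition on $\ell$ is asymptotic and gives little guidance for a run of realistic length.

## Supplementary material: proofs

### S.1. Proofs of Lemma 1 and Theorem 1(a), (b)

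*Proof of Lemma 1.* For a trial value of $\kappa$,

$$
r=\frac{\kappa+n\theta}{f\,\{1+(n-1)\theta/\kappa\}+\theta}.
$$

This is continuous and strictly increasing in $\kappa$. It is at most $1$ when $\kappa\le\inf f$, and it tends to infinity with $\kappa$. Hence the solution exists and is unique. Since $r\le\max(1,\kappa/\inf f)$, bounded convergence and strict monotonicity give (c).

At the solution, $r$ is strictly convex and decreasing in $f$, concave and increasing in $1/f$, and equal to $1$ where $f=\kappa$. Jensen's inequality gives both bounds in (a), and the upper one is strict unless $f$ is constant.

If $\theta=0$, then $q=0$. Otherwise $0\le r\le1+1/\rho$ and $\int r=1$, so $\int(r-1)^2\le1/\rho$. Therefore $q\le(n-1)\rho<1$. ∎

*Proof of Theorem 1(a), (b).* Suppose $K$ is Toeplitz, with entries $k_{|s-t|}$. All its row sums equal $n-1$, and comparing consecutive rows gives $k_t=k_{T-t}$. So the partition of the slots into images is invariant under cyclic shifts. Its classes are then the cosets of the subgroup of order $n$ in $\mathbb Z_T$, which means that the design is periodic. The converse is clear.

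For a periodic design, the Gaussian models $(\theta,\Gamma)$ and $(0,\Gamma+\theta XX')$ both satisfy Model S and give the same law of $Y$. This proves (b).

For any other design, $\operatorname{tr}\{\mathcal D_0(K)XX'\}=\|\mathcal D_0(K)\|_F^2>0$ and $\operatorname{tr}\{\mathcal D_0(K)\Gamma\}=0$. So $\hat\theta_0$ is unbiased.

Now condition on the pilot and the grid. The filter $R$ does not wrap around on $J_\ell$, so the $J_\ell\times J_\ell$ block of $R\Gamma R$ is Toeplitz. Thus $\operatorname{tr}(W\Gamma)=0$, and both cases of Definition 3 are conditionally unbiased. Finally, $\tilde\rho\le1$, and the Fourier coefficients of $\hat r\ge0$ are bounded by $\int\hat r=1$. So $W$ is bounded and $\hat\theta$ is integrable. ∎

### S.2. The local structure of a random design

From now on the design is uniformly random. We write $\Lambda$ for any bound of the form $e^{C\ell^2}$. Thus $\Lambda=T^{o(1)}$, and $\Lambda=O(1)$ when a lemma is applied with $\ell$ fixed.

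Identify the slots with $\mathbb Z_T$ and let $S$ be the cyclic shift. Join each slot to its two neighbors in time and to its $n-1$ repeats. We compare this graph with the Cayley graph of the free product $\mathbb Z*\mathbb Z_n$, which is a tree of lines and $n$-cliques. This is the usual route to asymptotic freeness of random permutations [Nica (1993)].

In the group algebra, $S$ also denotes the generator of $\mathbb Z$, and $K=\beta+\dots+\beta^{n-1}$, where $\beta$ generates $\mathbb Z_n$. The spectrum of $K$ is $\{-1,n-1\}$. Bounded functions of $\lambda$ are identified with functions of $S$. The trace $\tau(x)$ is the coefficient of the identity in $x$, and $\|x\|_2^2=\tau(x^*x)$.

Call a group element an *anchor* if it is the identity or if its reduced word ends in a power of $\beta$. Each line contains exactly one anchor.

**Lemma S1.** *Let $s$ be an independent uniform slot. Outside an event of probability $\Lambda/T$, the ball of radius $O(\ell^2)$ around $s$ is isomorphic to the corresponding ball of the Cayley graph, and the positions of its anchors coincide with i.i.d. uniform slots. The same holds jointly for two independent starting slots.*

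*Proof.* Reveal the cliques one at a time, moving outward. The repeats of a slot are a sample without replacement from the slots not yet assigned to a clique. Draw i.i.d. uniform slots instead. The two procedures can be coupled to agree, with no additional cycle, unless two of the at most $\Lambda$ drawn slots lie within $O(\ell^2)$ of each other. A union bound finishes the proof. ∎

Let $\pi$ be a polynomial in $S^{\pm1}$ and $K$, of degree $O(\ell^2)$ and with coefficients bounded by $\Lambda$. Its matrix entries are bounded by $\Lambda$, so Lemma S1 gives

$$
\Pr\{\pi_{ss}\ne\tau(\pi)\}\le\Lambda/T,\qquad \mathbb E\,|T^{-1}\operatorname{tr}\pi-\tau(\pi)|\le\Lambda/T. \tag{S1}
$$

### S.3. Moment bounds from the randomization

Consider matrices

$$
M=\sum_{\mathbf d}a_{\mathbf d}\,KS^{d_1}K\cdots S^{d_{k-1}}K,
\qquad\text{with}\quad
\|M\|_*^2:=\sum_{\mathbf d}k(n-1)^ka_{\mathbf d}^2 .
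$$

Here $\mathbf d=(d_1,\dots,d_{k-1})$, with $1\le k\le\ell$ and $0<|d_i|\le\ell$. The coefficients are nonrandom and bounded by $\Lambda$. We use the same norm for infinite series in the group algebra. Write $\mathcal D=\mathcal D_p$, where $p\le\ell$.

The next lemma replaces all decay assumptions. Its leading constant does not depend on $\ell$.

**Lemma S2.** *For every nonrandom matrix $\Phi$,*

$$
\mathbb E\langle\mathcal D(M),\Phi\rangle^2\le16\,\|M\|_*^2\,\frac{\|\Phi\|_F^2}{T}+\Lambda\max_{s,t}\Phi_{st}^2. \tag{S2}
$$

*Moreover,*

$$
\mathbb E\|M-\mathcal D(M)\|_F^2\le\Lambda\sqrt T. \tag{S3}
$$

*Proof.* The law of the design is invariant under cyclic shifts, so $\mathbb EM$ is circulant. Hence $\langle\mathcal D(M),\Phi\rangle=\langle M,\mathcal D(\Phi)\rangle$ has mean zero.

Let $\Psi$ be $\mathcal D(\Phi)$ with its rows and columns centered. The row and column sums of $M$ are a nonrandom constant, so it suffices to bound the variance of $\phi=\langle M,\Psi\rangle$. We have $\|\Psi\|_F\le\|\Phi\|_F$ and $\max|\Psi_{st}|\le8\max|\Phi_{st}|$.

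Let $X^{st}$ be the design with two independent uniform slots $s,t$ exchanged. The random transposition chain has spectral gap $2/T$ [Diaconis and Shahshahani (1981)], so

$$
\operatorname{var}\phi\le\frac T4\,\mathbb E\{\phi(X)-\phi(X^{st})\}^2 .
$$

A *walk of type* $\mathbf d$ is a sequence $x_1,y_1,\dots,x_k,y_k$ with $K_{x_iy_i}=1$ and $x_{i+1}=y_i+d_i$. Then $\phi$ is the sum of $a_{\mathbf d}\Psi_{x_1y_k}$ over all walks. Let $\phi_s$ be the sum over walks that visit $s$.

Walks that avoid $s$ and $t$ are unaffected by the exchange. The triples $(X,s,t)$ and $(X^{st},s,t)$ have the same law. With probability at least $1-\Lambda/T$, no walk visits both slots. Therefore

$$
\operatorname{var}\phi\le4T\,\mathbb E\phi_s^2+\Lambda\max\Psi_{st}^2 .
$$

By Lemma S1 we may compute $\mathbb E\phi_s^2$ in the Cayley graph, with error $\Lambda\max\Psi_{st}^2/T$. There, a walk is a reduced word and is determined by its ordered endpoints. Exactly $2k(n-1)^k$ walks of type $\mathbf d$ visit the identity. Each of them begins and ends with a clique step, so its endpoints are two distinct anchors.

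The anchor positions are i.i.d. uniform, and $\Psi$ has zero row and column sums. So terms with different unordered pairs of endpoints are orthogonal. It follows that

$$
\mathbb E\phi_s^2\le2\sum_{\mathbf d}2k(n-1)^ka_{\mathbf d}^2\,\frac{\|\Psi\|_F^2}{T^2}+\frac\Lambda T\max\Psi_{st}^2 ,
$$

which proves (S2).

For (S3), note that each row and column of $M$ has at most $\Lambda$ nonzero entries, each bounded by $\Lambda$. The entries outside $J_p\times J_p$ therefore contribute at most $\Lambda$. The diagonals of the block that are shorter than $\sqrt T$ lie in at most $2\sqrt T$ rows, and contribute at most $\Lambda\sqrt T$.

The other diagonals contribute at most $\Lambda T^{-1/2}\sum_dN_d^2$, where $N_d$ counts the nonzero entries on diagonal $d$. The nonzero entries of a row sit at anchors other than the identity. By Lemma S1, two independent uniform rows have nonzero entries on a common diagonal with probability at most $\Lambda/T$. Thus $\mathbb E\sum_dN_d^2\le\Lambda T$, and (S3) follows. ∎

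For $i=1,2$, let $R_i$ be a symmetric circulant whose symbol $r_i$ has degree at most $\ell$ and coefficients bounded by $\Lambda$. Let $z_i$ be a nonrandom vector. Define

$$
\mathcal Q=(R_1XA+z_1)'\mathcal D(M)(R_2XA+z_2)-\theta\operatorname{tr}\{X'R_1\mathcal D(M)R_2X\}.
$$

This is linear in each of $M$, $(r_1,z_1)$ and $(r_2,z_2)$. Only the coordinates of $z_i$ in $J_p$ matter, and norms of such vectors are taken over $J_p$.

**Lemma S3.** *Let $L_i^2=\|r_i\|_2^2+\|z_i\|^2/T$. Then*

$$
\mathbb E\mathcal Q^2\le CT\|M\|_*^2L_1^2L_2^2+C\Lambda(1+\|z_1\|_\infty+\|z_2\|_\infty)^4,
$$

*where $C$ depends only on $n$ and a bound for $\mathbb EA_1^4$.*

*Proof.* Split $\mathcal Q$ into its constant, linear and centered quadratic parts in $A$. Write $\bar M=\mathcal D(M)$. Since $\|X\|_{\rm op}^2=n$,

$$
\mathbb E(\mathcal Q^2\mid X)\le C\big\{(z_1'\bar Mz_2)^2+\|R_1\bar Mz_2\|^2+\|z_1'\bar MR_2\|^2+\|R_1\bar MR_2\|_F^2\big\},
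$$

where these norms run over all coordinates. Let $\zeta_1,\zeta_2$ be independent vectors of random signs, and put $\Phi=(z_1+R_1\zeta_1)(z_2+R_2\zeta_2)'$. The expression in braces equals $\mathbb E_\zeta\langle\bar M,\Phi\rangle^2$. Setting $z_i$ to zero outside $J_p$, we have $\mathbb E_\zeta\|\Phi\|_F^2=T^2L_1^2L_2^2$. Now apply (S2). ∎

*Proof of Theorem 1(c).* Condition on $\varepsilon$ and apply Lemma S3 with $\ell=1$, $p=0$, $M=K$, $r_i=1$ and $z_i=\varepsilon$. We have $\mathbb E\|\varepsilon\|^4=O(T^2)$ and $\mathbb E\|\varepsilon\|_\infty^4=O(T)$, so $\mathcal Q=O_P(\sqrt T)$. By (S3), $\|\mathcal D_0(K)\|_F^2=(n-1)T-O_P(\sqrt T)$. The ratio of these two quantities is $\hat\theta_0-\theta$. ∎

### S.4. The efficient contrast

Take $\kappa,\rho,r$ from (2.2), put $u=r-1$, and define in the group algebra

$$
M_\infty=\sum_{k\ge1}k(-\rho)^{k-1}K(uK)^{k-1}.
$$

The $k$th term has squared $\|\cdot\|_*$ norm $(n-1)k^3q^{k-1}$. By Lemma 1(b), the series converges in this norm, and hence in $L^2$. By dominated convergence, its sum is $\|\cdot\|_*$-continuous in $(\rho,u)\in\mathbb R\times L^2$ wherever $q<1$, and its partial sums converge locally uniformly there.

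For any $r$ with $\int r=1$, any $\rho$, and any partial sum $M$ of the series, the product $(1+u)M(1+u)$ expands into nontrivial reduced words. Each $\beta^j$ occurs with coefficient $1$. Therefore

$$
\tau(rMr)=0,\qquad\tau(rMrK)=n-1. \tag{S4}
$$

These identities pass to $M_\infty$.

**Lemma S4.** *Let $f$ be bounded above and away from zero. Put $V=f+\theta(1+K)$, $W_\infty=rM_\infty r$ and $v=v(\theta,\kappa)$. There is a scalar $c$ such that*

$$
VW_\infty V=\tfrac12n(n-1)\,v\,(K+c).
$$

*Consequently,*

$$
\tau\{(W_\infty V)^2\}=\tfrac12n(n-1)^2v,\qquad
\tfrac n2\,\tau\{(V^{-1}(K+c))^2\}=1/v. \tag{S5}
$$

*Proof.* Let $\eta=\kappa(1+\rho)$. By (2.2), $f+\kappa\rho=\eta/r$. Checking the two eigenvalues of $K$ gives

$$
\kappa+\theta(1+K)=\eta(1-\rho K)^{-1}.
$$

Hence $V=\eta\{r^{-1}+(1-\rho K)^{-1}-1\}$, which factors as

$$
rV=\eta(1+\rho uK)(1-\rho K)^{-1}.
$$

Left multiplication by $Ku$ and right multiplication by $uK$ both send $K(uK)^{k-1}$ to $K(uK)^k$. The identity $(1+x)^2\sum_kk(-x)^{k-1}=1$ therefore gives $(1+\rho Ku)M_\infty(1+\rho uK)=K$ in $L^2$. It follows that

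$$
VW_\infty V=\eta^2K(1-\rho K)^{-2}=K\{\kappa+\theta(1+K)\}^2 .
$$

Every function of $K$ is affine in $K$. This one has slope

$$
\{(n-1)(\kappa+n\theta)^2+\kappa^2\}/n=\tfrac12n(n-1)v .
$$

Both identities in (S5) now follow from (S4). ∎

### S.5. A limit theorem for fixed weights

Let $r_0$ and $g$ be fixed, real, even trigonometric polynomials with $\int r_0=1$. Let $M_0$ be a fixed partial sum of the series in Section S.4, formed from $u=r_0-1$ and some $\rho$. Let $e$ be standard Gaussian white noise filtered by $g$. Write $Q_0$ for the value of $\mathcal Q$ at $M=M_0$, $r_i=r_0$ and $z_i=R_0e$. Put $W_0=r_0M_0r_0$ and $V_0=g^2+\theta(1+K)$.

**Lemma S5.** *As $m\to\infty$,*

$$
T^{-1/2}Q_0\Rightarrow\mathcal N\big(0,\ 2\tau\{(W_0V_0)^2\}+\chi\theta^2n(n-1)^2\big).
$$

*This remains true if the signal variance is $\theta_m\to\theta$.*

*Proof.* Write $Y=XA+e$. Given $X$, the statistic $Q_0$ has mean zero, as in Section S.1. Replace $\mathcal D(M_0)$ by $M_0$ and recenter. The change has conditional variance $O(\|M_0-\mathcal D(M_0)\|_F^2)$, which is $o_P(T)$ by (S3).

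The remaining form $Y'W_0Y$ has conditional variance

$$
2\operatorname{tr}\{(W_0\operatorname{cov}(Y\mid X))^2\}+\chi\theta_m^2\sum_j(X'W_0X)_{jj}^2 .
$$

The covariance of $e$ differs from the circulant with symbol $g^2$ in $O(1)$ entries. By (S1), the first term is $2T\tau\{(W_0V_0)^2\}+o_P(T)$.

The entry $(X'W_0X)_{jj}$ is bounded, and is the sum of $n$ diagonal entries of $W_0(I+K)$. By (S1) and (S4), it equals $n(n-1)$ for all but $O_P(1)$ images. This gives the second term of the limit.

Given $X$, the summands of $\sum_tY_t(W_0Y)_t$ have a dependency graph of bounded degree, and their squares are uniformly integrable. Truncating them at a high level changes the sum by a variable whose variance is an arbitrarily small multiple of $T$. A sum of $T$ uniformly bounded variables, with such a dependency graph and variance of order $T$, is asymptotically normal [Janson (1988)]. If the limiting variance is zero, Chebyshev's inequality suffices. ∎

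### S.6. The pilot

We work along the sequence $(\theta_m,F_m)$ of Theorem 2. Let $\varepsilon^\circ$ be the noise of the pilot, which may equal $\varepsilon$.

*Removing the dependence on the design.* Uniformly in $d\le\ell$, the lag-$d$ sample autocovariance of $Y^\circ$ equals that of $\varepsilon^\circ$, plus $\theta_m1_{\{d=0\}}$, plus an error of order $T^{-1/2}$ in $L^1$. Indeed, the signal–noise and centered signal–signal terms have variance $O(1/T)$, and two given slots show the same image with probability $O(1/T)$. Also $\hat\theta_0-\theta_m=O_P(T^{-1/2})$ by Theorem 1(c).

The random grid separates two numbers at distance $\delta$ with probability at most $\delta T^{1/4}$. So, with probability tending to one, the rounded values do not change if we replace $\hat\theta_0$ by $\theta_m$ and drop the errors just described. We make this replacement. *The weights are now independent of $(X,A)$.*

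For a vector $e$, let $\mathsf p[e](\lambda)=T^{-1}|\sum_te_te^{it\lambda}|^2$ and $\mathsf f[e]=\mathcal F_\ell*\mathsf p[e]$. Then $\tilde\theta\to\theta$ and, uniformly in $\lambda$,

$$
\tilde f=\max\{1/\ell,\ \mathsf f[\varepsilon^\circ]+o(1)\}.
$$

For $N\ge c_0$, write $\varepsilon=\varepsilon_1+\varepsilon_2$ as a sum of independent stationary Gaussian sequences, where $\varepsilon_1$ has spectral density $f_m\wedge N$. Call a random quantity *negligible* if it tends to zero in probability when first $m\to\infty$ and then $N\to\infty$.

**Lemma S6.** *In probability, $\tilde\kappa\to\kappa$, $\tilde\rho\to\rho$ and $\|\hat r-r\|_2\to0$. Moreover, $\|R\varepsilon_2\|^2/T$ is negligible.*

*Proof.* The covariance of $\varepsilon_1$ is at most $NI$. So its sample autocovariances, and its sample cross-covariances with $\varepsilon_2$, have variance $O(1/T)$. Uniformly in $\lambda$, this gives

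$$
\mathsf f[\varepsilon]=\mathcal F_\ell*(f_m\wedge N)+\mathsf f[\varepsilon_2]+o_P(1). \tag{S6}
$$

The Fejér means of a finite measure converge almost everywhere to the density of its absolutely continuous part [Zygmund (1959), Chapter III]. They are also contractions in total variation. Hence $\mu_2:=\mathbb E\,\mathsf f[\varepsilon_2]$ is bounded in $L^1$ and converges in measure to $(f-N)_+$.

This limit vanishes on $\{f\le N\}$, and $N$ is arbitrary. Since $\mathsf f[\varepsilon_2]\ge0$ and $\varepsilon^\circ$ has the law of $\varepsilon$, equation (S6) has two consequences. First, $\tilde f\to f$ in measure, in probability. Second, $\inf\tilde f\ge c_0/2$ with probability tending to one. Lemma 1(c) now gives the first three claims.

With probability tending to one, we also have

$$
\tilde r\le2\tilde\kappa/\tilde f\le C/(1+\mathsf f[\varepsilon^\circ]),
$$

where $C$ does not depend on $N$. On $J_\ell$, multiplication by $R$ is an ordinary convolution. Parseval's identity and Jensen's inequality then give

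$$
\frac{\|R\varepsilon_2\|^2}T\le\int\hat r^2\,\mathsf p[\varepsilon_2]\le\int\tilde r^2\,\mathsf f[\varepsilon_2]\le C^2\int\frac{\mathsf f[\varepsilon_2]}{(1+\mathsf f[\varepsilon^\circ])^2}. \tag{S7}
$$

A nonnegative quadratic form $H$ in centered Gaussian variables, with mean $\mu$, satisfies $\mathbb EH^2\le3\mu^2$ and $\mathbb Ee^{-xH}\le(1+2x\mu)^{-1/2}$. Integrating the second bound against $e^{-x}dx$ gives

$$
\mathbb E(1+H)^{-4}\le\mathbb E(1+H)^{-1}\le2\mu^{-1/2}.
$$

Since $\mathbb E\,\mathsf f[\varepsilon^\circ]\ge\mu_2$, the Cauchy–Schwarz inequality bounds the expectation of the last integral in (S7) by $\sqrt6\int\mu_2^{3/4}$. This step needs no independence between $\varepsilon_2$ and $\varepsilon^\circ$.

The functions $\mu_2^{3/4}$ are uniformly integrable, so $\int\mu_2^{3/4}\to\int(f-N)_+^{3/4}$. This tends to zero as $N\to\infty$. ∎

### S.7. Proofs of Theorem 2 and Corollary 1

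Let $M$ and $W$ be as in (3.1), and put $Q=Y'WY-\theta_m\operatorname{tr}(WXX')$. Conditionally on the weights, (S3), (S1) and (S4) give

$$
\operatorname{tr}(WXX')=\operatorname{tr}\{RMR(I+K)\}+O_P(\Lambda T^{3/4})=T\{n-1+o_P(1)\}. \tag{S8}
$$

We approximate $Q$ by statistics with fixed weights. For each $N$, solve (2.2) for $(\theta,f\wedge N)$. Replace the resulting filter and $\sqrt{f\wedge N}$ by Fejér means $r_N$ and $g_N$, and let $M_N$ be a partial sum of the corresponding series. Put $W_N=r_NM_Nr_N$ and $V_N=g_N^2+\theta(1+K)$.

Hold $N$ fixed and let the orders of these approximations grow. The Fejér means converge boundedly almost everywhere, and the series converges in $\|\cdot\|_*$. So $W_NV_N$ converges in $L^2$ to the product in Lemma S4 for $f\wedge N$. By that lemma, Lemma 1(c) and the integrability of $f$, we can choose the orders so that, as $N\to\infty$,

$$
\|M_N-M_\infty\|_*+\|r_N-r\|_2+\big\|r_Ng_N-r\sqrt{f\wedge N}\big\|_2\to0, \tag{S9}
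$$

$$
2\tau\{(W_NV_N)^2\}\to n(n-1)^2v(\theta,\kappa). \tag{S10}
$$

Generate $\varepsilon_1$ and $e_N$ from one white noise, with filters $\sqrt{f_m\wedge N}$ and $g_N$. Let $Q_N$ be the statistic of Lemma S5 for $(M_N,r_N,e_N)$.

The sample auto- and cross-covariances of $\varepsilon_1$ and $e_N$ have variance $O(1/T)$, and only $O(\ell)$ lags are involved. Hence, whatever the dependence between the weights and the noise,

$$
T^{-1}\|R\varepsilon_1-R_Ne_N\|^2=\int\big(\hat r\sqrt{f_m\wedge N}-r_Ng_N\big)^2+o_P(1).
$$

By Lemma S6, (S9) and the continuity noted in Section S.4, each of

$$
\|M-M_N\|_*,\qquad\|\hat r-r_N\|_2,\qquad T^{-1/2}\|R\varepsilon-R_Ne_N\|
$$

is negligible.

By trilinearity, $Q-Q_N$ is a sum of three forms $\mathcal Q$. In each, one argument is a difference of negligible size, and the other two are bounded in probability in the same iterated limit. Condition on all the noise variables and on the grid, and apply Lemma S3. Its remainder term is $T^{o(1)}$ in probability, because the Gaussian maxima are $O_P(\sqrt{\log T})$. So $(Q-Q_N)/\sqrt T$ is negligible.

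Lemma S5 and (S10) now give

$$
T^{-1/2}Q\Rightarrow\mathcal N\big(0,\ n(n-1)^2\{v(\theta,\kappa)+\chi\theta^2\}\big).
$$

Dividing by (S8) and using $T=mn$ proves Theorem 2.

In Corollary 1, unbiasedness follows from Theorem 1(a). Each approximating statistic $Q_N$ involves only its own session. These statistics are therefore independent, which gives the limit of the average. ∎

### S.8. Proof of Theorem 3

Fix $N\ge c_0$. Let $\kappa_N$ and $c$ be the constants of Lemma S4 for $f\wedge N$, and restrict attention to the line $b=(c-1)a$.

Data on this line can be generated from data with $(f\wedge N)\,d\lambda$ in place of $F$, by adding independent noise whose law does not depend on $a$. It therefore suffices to bound randomized estimators in that smaller-noise model.

Given $X$, its covariance is $\mathsf V+am^{-1/2}(K+cI)$, where $\mathsf V$ is $\theta XX'$ plus the Toeplitz matrix of $f\wedge N$. The eigenvalues $\mu_i$ of $\mathsf V^{-1}(K+cI)$ are uniformly bounded. We claim that

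$$
\mathcal I_m:=\frac1{2m}\sum_i\mu_i^2\ \to\ \frac1{v(\theta,\kappa_N)}\qquad\text{in probability}. \tag{S11}
$$

For any $\delta>0$ and large $T$, the Toeplitz matrix is within $\delta\sqrt T$, in Frobenius norm, of the circulant of a fixed Fejér mean. Both matrices have spectrum in $[c_0,N]$. On symmetric matrices with spectrum in $[c_0,N+n\theta]$, inversion is Lipschitz in Frobenius norm and is a uniform limit of polynomials. The same approximations hold in the group algebra. So (S11) follows from (S1) and (S5).

At $a=0$, the log likelihood ratio can be written with i.i.d. standard normal $\xi_i$ as

$$
\frac12\sum_i\Big\{\frac{x_i}{1+x_i}\,\xi_i^2-\log(1+x_i)\Big\},\qquad x_i=\frac{a\mu_i}{\sqrt m}.
$$

By Taylor expansion it equals $a\Delta_m-a^2\mathcal I_m/2+o_P(1)$, where $\Delta_m=\sum_i\mu_i(\xi_i^2-1)/(2\sqrt m)$. Lyapunov's theorem gives $\Delta_m\Rightarrow\mathcal N(0,1/v(\theta,\kappa_N))$. The family is thus locally asymptotically normal.

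In such a family, the local asymptotic minimax risk is at least the expected loss of a centered normal variable whose variance is the inverse information [Hájek (1972); van der Vaart and Wellner (1996), Theorem 3.11.5]. This gives (a) with $\kappa_N$ in place of $\kappa$.

For (b), fix $m$ and $X$. The chi-square divergence from the law at $a=0$ is $a^2\mathcal I_m+o(a^2)$. By the Cauchy–Schwarz inequality, its product with $m\operatorname{var}(\check\theta\mid X)$ is at least $a^2$. Letting $a\downarrow0$ gives $m\operatorname{var}(\check\theta\mid X)\ge1/\mathcal I_m$.

Finally, let $N\to\infty$ and use Lemma 1(c). For independent sessions, the log likelihood ratios and the informations add. ∎

### S.9. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Write $\bar K=PKP$. Reversal fixes every symmetric Toeplitz matrix, so

$$
\langle K-\bar K,\Phi\rangle=\langle\mathcal D_0(K),\Phi-P\Phi P\rangle .
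$$

Hence (S2), and with it Lemma S3, holds up to constants with $K-\bar K$ in place of $\mathcal D(M)$. Approximate $\sqrt f$ in $L^2$ by an even trigonometric polynomial $g$. As in Section S.7, Lemma S3 reduces both claims to noise with density $g^2$.

The $\bar K$-neighbors of a slot are the mirror images of the repeats of its mirror image. In the proof of Lemma S1, require also that the drawn slots and their mirror images be mutually far apart. The graph of $(S,K,\bar K)$ then agrees locally with the Cayley graph of $\mathbb Z*\mathbb Z_n*\mathbb Z_n$.

The proof of Lemma S5 now applies to $W_0=K$ and to $W_0=K-\bar K$. In both cases $\tau\{W_0(1+K)\}=n-1$, so the denominators are $T\{n-1+o_P(1)\}$.

Let $V_0=g^2+\theta(1+K)$ and $\sigma^2=\int g^2$. In $\tau\{(KV_0)^2\}$, every term containing $g^2-\sigma^2$ has trace zero. Lemma S4 for a constant density therefore gives

$$
\tau\{(KV_0)^2\}=\tfrac12n(n-1)^2v(\theta,\sigma^2).
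$$

Expanding into reduced words also gives

$$
\tau(\bar KV_0KV_0)=0,\qquad\tau\{(\bar KV_0)^2\}=\tau(\bar K^2)\,\tau(V_0)^2=(n-1)(\theta+\sigma^2)^2 .
$$

Dividing the variance in Lemma S5 by $n(n-1)^2$ yields the two formulas. ∎

*Proof of Proposition 2.* We first show that $\check\theta$ is quadratic. This is an instance of the description by Hoeffding (1977) of unbiased estimators of zero, and we give a direct argument.

Fix a nonperiodic design, take $\theta=0$, and put $\psi(y)=(y,\mathcal D_0(yy'))$. A finitely supported noise law satisfies Model S exactly when $\mathbb E\psi=0$.

Every linear functional of $\psi$ has the form $w'y+y'Hy$, with $H=\mathcal D_0(H)$ symmetric. If it is nonnegative everywhere, then $H$ is positive semidefinite with trace zero, so $H=0$ and $w=0$. The convex cone generated by the values of $\psi$ is therefore their whole linear span. It follows that every $y$ has positive mass under some finitely supported law with $\mathbb E\psi=0$.

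Any finite relation $\sum_ic_i\psi(y_i)=0$ is thus a difference of two such relations with nonnegative coefficients. Unbiasedness gives $\sum_ic_i\check\theta(y_i)=0$. So $\check\theta$ is a linear functional of $\psi$, that is, $\check\theta=w'Y+Y'HY$.

Unbiasedness for $\theta>0$ gives $\langle H,K\rangle=1$. Since $\|K\|_F^2=(n-1)T$, we can write $H=K/\{(n-1)T\}+H^\perp$ with $\langle H^\perp,K\rangle=0$. Under standard white noise and $\theta=0$,

$$
m\operatorname{var}(\check\theta\mid X)=v(0,1)+m\big(\|w\|^2+2\|H^\perp\|_F^2\big).
$$

The hypothesis forces $\|w\|^2+\|H^\perp\|_F^2=o_P(1/m)$. By (S3), $\hat\theta_0$ satisfies the same hypothesis, so the same bound holds for its matrix.

Under Model G with a bounded density, $\operatorname{cov}(Y\mid X)$ has bounded operator norm. So $\check\theta-\hat\theta_0$ has conditional mean zero and conditional variance $o_P(1/m)$. ∎
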